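# LIMITED-MEMORY NEWTON-TYPE METHODS CAN CONVERGE TO SADDLE POINTS FROM OPEN SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent with a small fixed step avoids strict saddle points from almost every starting point. We show that this property fails for the truncated-Newton method with a limited-memory BFGS preconditioner, and for the standard limited-memory BFGS method itself. For each method we construct a $C^\infty$ function of two variables and an open set of starting points from which the iterates converge to a strict, but degenerate, saddle point. One function and one open set serve for every memory $m\ge2$. All unit steps satisfy the strong Wolfe conditions, and the truncated Lanczos process never meets negative curvature.

For the truncated-Newton method with the identity as initial matrix and a constant forcing term, the saddle point can be made nondegenerate. This holds for each $m\ge1$, each dimension $n\ge2$ and each finite order of smoothness. The examples survive small arbitrary changes in all the step lengths (in the planar truncated-Newton example, with the standard scaling and a constant forcing term). The functions are specially constructed, and no claim is made about generic functions.

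**Key words.** unconstrained optimization, truncated-Newton algorithm, limited-memory BFGS, preconditioning, saddle point, periodic feedback

## 1. Introduction

Let $F$ be a smooth function on $R^n$, with gradient $g$ and Hessian $G$. A stationary point is a *strict saddle point* if $G$ has a negative eigenvalue there. It is *nondegenerate* if $G$ is nonsingular there. We ask whether the usual low-storage methods can be trusted to stay away from such points.

A truncated-Newton method (Dembo and Steihaug (1983)) obtains its search direction from a few iterations on the system

$$G_kp=-g_k. \tag{1}$$

Nash (1984) carried out these iterations with a modified Lanczos process, preconditioned by limited-memory BFGS updates. He also gave a procedure, based on a random vector, for leaving a saddle point. His tests never called for it, and he expected it to matter only when the starting point is itself stationary.

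For simpler methods this expectation is now a theorem. Lee et al. (2016), (2019) proved that gradient descent with a small fixed step converges to a strict saddle point only from a set of measure zero. Degenerate and nonisolated saddle points are included, although escape may be slow (Du et al. (2017)). Muşat and Boumal (2025) extended the result to almost every step size, and to a stabilized backtracking line search. Guarantees for Krylov-based Newton methods have relied on a randomized eigenvalue computation (Royer, O'Neill and Wright (2020)), or on an assumption that negative curvature is detectable (Zeng et al. (2026)). We know of no published result that decides the question for the standard limited-memory methods.

A counterexample is of interest only if it is stable. One can always make $F$ quadratic in a distant region, so that a unit step from that region lands exactly on a saddle point. Muşat and Boumal give such an example for gradient descent, and it disappears when the step size is perturbed. In our examples the saddle point is approached gradually, and errors in the step lengths are corrected along the way. A small generic or random change in the steps is therefore no remedy.

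In § 3 we treat both methods, for all memories $m\ge2$ at once, at a degenerate strict saddle point. The truncated-Newton result permits Nash's forcing sequence and arbitrary bounded initial matrices after the first two iterations. In § 4 we treat the truncated-Newton method, with the identity as initial matrix and a constant forcing term, at a nondegenerate saddle point. Near that point every unpreconditioned step moves away from the stable hyperplane, so the attraction is caused by the preconditioner.

The proofs combine two existing ideas. The first is to prescribe a self-similar sequence of iterates and interpolate a function through it. Powell (1984), Dai (2002) and Mascarenhas (2004) used this to show that conjugate-gradient and BFGS methods can cycle from particular starting points. The second is stabilization by periodic output feedback (Aeyels and Willems (1992)). Some derivatives of $F$ at the prescribed points have no effect on the prescribed sequence, but they do affect its neighbors. We use these derivatives as feedback gains.

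## 2. The algorithms and the tools

**2.1. The algorithms.** Write $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$ and $E_k=s_k^Ty_k$. The BFGS update of a positive-definite matrix $H$ by a pair $(s,y)$ with $E=s^Ty>0$ is

$$H_+=(I-sy^T/E)\,H\,(I-ys^T/E)+ss^T/E. \tag{2}$$

The matrix $H_k$ is obtained from a positive-definite *initial matrix* $M_k$ by applying (2) with the last $\min\{k,m\}$ pairs, oldest first (Nocedal (1980)). We always take $M_0=I$. The *standard scaling* (Liu and Nocedal (1989)) is

$$M_{k+1}=(E_k/\|y_k\|^2)\,I. \tag{3}$$

Let $d_k=-H_kg_k$. Both algorithms set $x_{k+1}=x_k+\alpha_kp_k$.

ALGORITHM LM (limited-memory BFGS). Take $p_k=d_k$.

ALGORITHM TN (truncated Newton). Apply Nash's modified Lanczos process to (1), with preconditioner $H_k^{-1}$ and pivot tolerance at most $\frac12$. Take as $p_k$ the first iterate with $\|G_kp+g_k\|\le\eta_k\|g_k\|$.

The first Lanczos pivot and, if this pivot is not modified, the first iterate are

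$$\theta_k=\frac{d_k^TG_kd_k}{g_k^TH_kg_k},\qquad p_k=\frac{d_k}{\theta_k}. \tag{4}$$

No later Lanczos step will occur in our examples.

The line search begins with a trial step, normally $\alpha_k=1$. It accepts this step if the strong Wolfe conditions

$$F(x_{k+1})\le F(x_k)+\mu_1g_k^Ts_k,\qquad |g_{k+1}^Ts_k|\le\mu_2|g_k^Ts_k| \tag{5}$$

hold. Throughout the paper, $\mu_1,\mu_2,\eta\in(0,1)$ are arbitrary and fixed.

We call a run *regular* if every trial step is accepted and, in Algorithm TN, (4) always passes the residual test with $\theta_k>\frac12$. In a regular run no update is skipped, no pivot is modified and no negative curvature is seen. In the proofs we generate the iterates as if the run were regular, and then verify the tests.

**2.2. The update in the plane.** For $a,b\in R^2$ let $a^\perp=(-a_2,a_1)$ and $a\times b=(a^\perp)^Tb$.

LEMMA 1. *Let $n=2$, $y=g_+-g$, $d_+=-H_+g_+$ and $\omega=\det H_+$. Then*

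$$H_+=\frac{ss^T+\omega\,y^\perp (y^\perp)^T}{E},\qquad \omega=\frac{(s^\perp)^THs^\perp}{E},\qquad d_+=-\frac{s^Tg_+}{E}\,s+\omega\,\frac{g\times g_+}{E}\,y^\perp. \tag{6}$$

*In particular,*

$$d_+^Ty=-s^Tg_+,\qquad s\times d_+=\omega\,(g\times g_+). \tag{7}$$

*If $H$ is itself the result of an update by $(s_-,y_-)$, then*

$$\omega=\frac{(s_-\times s)^2+(\det H)(s^Ty_-)^2}{E_-E}. \tag{8}$$

*Proof.* The matrices $I-sy^T/E$ and $y^\perp(s^\perp)^T/E$ both annihilate $s$ and fix $y^\perp$, so they are equal. Substitution in (2) gives (6), because $s\times y^\perp=E$. Then (7) is immediate, and (8) follows by writing $H$ in the form (6). □

We shall use local coordinates $x=\bar x_k+S_k\hat x$ and divide $F$ by a number $\Theta_k>0$. We call this *frame $k$*. In it, $H$ becomes $\Theta_kS_k^{-1}HS_k^{-T}$, and (2) and (4)–(8) keep their form. Only the initial matrix and the residual test refer to the original Euclidean norm.

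**2.3. Periodic feedback.** The next lemma is a variant of known results on bilinear systems (Evans and Murthy (1977), Aeyels and Willems (1992)). We include a proof. Let $A_k,\mathbf b_k,\mathbf c_k$ be periodic in $k$, and consider

$$Z_{k+1}=A_kZ_k+\mathbf b_kv_k,\qquad v_k\in R. \tag{9}$$

LEMMA 2. *Assume the following.*

(i) $\mathbf c_{k+1}^T\mathbf b_k\ne0$ *for all $k$.*

(ii) *For each $k$, $\det(A_k+\lambda\mathbf b_k\mathbf c_k^T)$ is a nonconstant function of $\lambda$.*

(iii) *Over some time interval, (9) can reach every state from zero.*

(iv) *A solution with $v\equiv0$ and $\mathbf c_k^TZ_k\equiv0$, started at any time, is zero.*

*Then there is a periodic sequence $\lambda_k$ for which the product of the matrices $A_k+\lambda_k\mathbf b_k\mathbf c_k^T$ over a common period is zero.*

*Proof.* The hypotheses are unchanged when a multiple of $\mathbf b_k\mathbf c_k^T$ is added to $A_k$. By (ii) we may therefore assume that $A_k$ is nonsingular, and then $\mathbf c_k^TA_k^{-1}\mathbf b_k\neq0$. By (iii) and periodicity, there is an $L$ such that any state can be steered to any other over any interval of at least $L$ steps.

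Take a nonzero state. By (iv), zero inputs lead to a time, say $0$, at which $\mathbf c_0^TZ_0\ne0$. The solutions leading from $Z_0$ to $Z_{2L}=0$ form a nonempty affine space. On this space each function $\mathbf c_i^TZ_i$, $0<i<2L$, is nonconstant. For $i\le L$, add a solution that vanishes before time $i$, equals $\mathbf b_{i-1}$ at time $i$, and is then steered to zero. For $i>L$, add a solution that is steered from zero to $A_i^{-1}\mathbf b_i$ at time $i$ and is cancelled by $v_i=-1$.

Hence some solution has $\mathbf c_i^TZ_i\ne0$ for all $0\le i<2L$. The gains $\lambda_i=v_i/\mathbf c_i^TZ_i$ annihilate the given state. Apply this in turn to the images of the members of a basis. Then pad the gains to a multiple of the period and repeat them periodically. □

For constant data of order $l$, write $\det(XI-A-\lambda\mathbf b\mathbf c^T)=D(X)-\lambda N(X)$. Conditions (i)–(iv) hold if

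$$\deg N=l-1,\qquad N(0)\ne0,\qquad D\text{ and }N\text{ have no common root}. \tag{10}$$

The first two requirements are (i) and (ii). The third gives (iii) and (iv), since an uncontrollable or unobservable eigenvalue would be a root for every $\lambda$.

LEMMA 3. *Let the periodic matrices $\mathcal A_k$ have product zero over a period. There is an $\varepsilon_0>0$ with the following property. Let $r_j\equiv r$ or $r_j=r2^{-j}$. Suppose that $\|Z_i\|\le\varepsilon_0r_i$, and that $Z_{j+1}=\mathcal A_jZ_j+e_j$ with $\|e_j\|\le\varepsilon_0r_j$ for $i\le j<k$. Then $\|Z_k\|\le r_k$.*

*Proof.* All sufficiently long products vanish, so a product of $l$ consecutive matrices has norm at most $C4^{-l}$. Therefore

$$\|Z_k\|\le C\varepsilon_0\Big(4^{i-k}r_i+\sum_{j=i}^{k-1}4^{j+1-k}r_j\Big)\le5C\varepsilon_0r_k.\qquad□$$

## 3. Convergence to a strict saddle point

In the next two theorems, $F\in C^\infty(R^2)$ has compact level sets and a bounded Hessian. The origin is a stationary point at which the Hessian has one negative and one zero eigenvalue. The value $m=\infty$ is allowed.

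THEOREM 1. *Let $\Gamma\ge1$. There are such a function $F$, a nonempty open set $U$ and an $\varepsilon>0$ for which the following holds. For every $x_0\in U$ and every $m\ge2$, the run of Algorithm TN is regular and converges to the origin in each of these cases:*

(a) *The trial steps are $1$, and $\eta_k\ge\eta\min\{1/(k+1),\|g_k\|\}$. The initial matrices are chosen in any way subject to $M_0=I$, $M_1\succeq\frac12I$ and $0\prec M_k\preceq\Gamma I$.*

(b) *The trial steps are chosen in any way from $[1-\varepsilon,1+\varepsilon]$, $\eta_k\ge\eta$, and the standard scaling is used.*

THEOREM 2. *There are such a function $F$, a nonempty open set $U$ and an $\varepsilon>0$ for which the following holds. For every $x_0\in U$, every $m\ge2$ and all trial steps in $[1-\varepsilon,1+\varepsilon]$, the run of Algorithm LM with the standard scaling is regular and converges to the origin.*

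Case (a) contains Nash's forcing sequence $\min\{1/k,\|g_k\|\}$ and his two-step preconditioner. It also admits a diagonal BFGS scaling that starts from $I$ and is kept bounded away from zero. In the example $G_0p_0$ is close to $p_0$, so the first update leaves such a scaling close to $I$.

The two theorems are proved together in §§ 3.1–3.5.

**3.1. The function.** Let $\nu>0$ be small, and put

$$\kappa=1-\nu,\qquad \sigma=-\frac1{1+\kappa},\qquad a_k=(1+\nu k)^{-2}.$$

Let $T_k=1$ for even $k$ and $T_k=\frac23$ for odd $k$. We use coordinates $(t,u)$ defined by $x=(\sqrt{1+\kappa}\,t,\,u)$. In them, $M_0$ becomes $\operatorname{diag}(1/(1+\kappa),1)$.

Define reference steps, points and gradients by

$$\bar s_k=T_ka_k(1,-\sigma^k),\qquad \bar x_k=(\bar t_k,\bar u_k)=-\sum_{j\ge k}\bar s_j,\qquad \bar g_k=(-\kappa)^k(\sigma^{k-1},1).$$

Since $1+\sigma+\kappa\sigma=0$, we have exactly

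$$\bar s_k^T\bar g_{k+1}=0,\qquad \bar s_{k+1}^T(\bar g_{k+1}-\bar g_k)=0,\qquad \bar s_0=-M_0\bar g_0. \tag{11}$$

Frame $k$ is given by $S_k=a_k\operatorname{diag}(1,\sigma^k)$ and $\Theta_k=a_k(\kappa|\sigma|)^k$. Its coordinates are called $(\tau,w)$. For $|\tau|\le\frac18$ we prescribe

$$F=3\sum_{j\ge k}\Theta_j+\Theta_k\Big[-(1+\kappa)\tau+w+Q_k(\tau,w)-\frac{\nu_k}2(\tau+w)^2\Big], \tag{12}$$

where $\nu_k=\nu a_k(|\sigma|/\kappa)^k\le\nu$. For Theorem 1 we take

$$Q_k=\frac1{T_k}\Big(\frac\kappa2\tau^2-\tau w\Big)+\tau^2(\lambda_k'\tau+\lambda_k''w). \tag{13}$$

For Theorem 2 we take

$$Q_k=\tfrac12\lambda_k\tau^2+\gamma\tau w\quad(k\text{ even}),\qquad Q_k=0\quad(k\text{ odd}). \tag{14}$$

The constant $\gamma$ and the periodic coefficients will be chosen independently of $\nu$. In both cases $g(\bar x_k)=\bar g_k$. With (13) we also have

$$G(\bar x_k)\bar s_k=-\bar g_k. \tag{15}$$

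These pieces extend to a smooth function. By the choice of $\nu_k$, the expression (12) equals $-\frac\nu2u^2+f_k(\tau)+u\psi_k(\tau)$. Here $f_k$ and $\psi_k$ are polynomials of degree at most three with coefficients $O(\kappa^k)$. Let $\chi\in C^\infty$ equal $1$ on $[-\frac18,\frac18]$ and vanish outside $[-\frac14,\frac14]$. Set

$$F=-\frac\nu2u^2+\sum_k\big(\chi f_k+u\,\chi\psi_k\big)\Big(\frac{t-\bar t_k}{a_k}\Big).$$

The terms have disjoint supports. On bounded sets, the derivatives of order $l$ of the $k$th term are $O(\kappa^ka_k^{-l})$, while $|\bar t_k|$ is of order $1/k$. So the sum is $C^\infty$ and vanishes to all orders on $t=0$. The origin is stationary, with Hessian $\operatorname{diag}(0,-\nu)$. Finally, join $F$ smoothly to $\|x\|^2$ outside a large disc.

**3.2. The older pairs have a second-order effect.** In frame $k$, write

$$x_k=(\tau_k,w_k),\qquad p_k=T_k(1+l_k)(1,-1+b_k),\qquad \omega_k=\det H_k=\tfrac13(1+\Omega_k).$$

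For Algorithm LM the *deviation* is $Z_k=(\tau_k,w_k,b_k,l_k,\Omega_k)$, with $\Omega_0$ replaced by $0$. For Algorithm TN it is $Z_k=(\tau_k,w_k,T_kb_k)$, since (4) determines $l_k$ from these quantities.

In Theorem 1(a) put $r_j=r2^{-j}$, and read $\varepsilon$ as $0$ in the estimates. In the other cases put $r_j=r$, with $\varepsilon\le r$. The constants below may depend on $\Gamma$ and on the coefficients in $Q_k$. They do not depend on $k$, $m$, or the small numbers $r,\nu,\varepsilon$.

Suppose that $k\ge1$ and $\|Z_j\|\le r_j$ for $j\le k$. In frame $j$, $E_j$ is then close to $3T_j$. By (11), $s_{j+1}^Ty_j=O(r_j)$ for $j<k$.

Consider the construction of $H_{k+1}$, and let $i$ be the index of its oldest pair. Since $m\ge2$, we have $i\le k-1$. Let $\omega^{(j)}$ be the determinant, in frame $j$, after pair $j$ has been applied. By (8),

$$\omega^{(j+1)}\le C+Cr_j^2\,\omega^{(j)}.$$

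In Theorem 1(a), $M_{k+1}$ has norm at most $\Gamma\kappa^i/(a_i|\sigma|^i)\le C2^i$ in frame $i$. Thus $r_i^2\omega^{(i)}=O(r^2)$, and the later determinants are bounded.

With the standard scaling, $E_k/\|y_k\|^2\le C\Theta_k\kappa^{-2k}$, so $M_{k+1}$ is bounded in frame $k$. Hence $\omega^{(i)}\le C^{1+k-i}$, and

$$\omega^{(k-1)}\le2C+(Cr^2)^{k-1-i}C^{1+k-i}.$$

This is uniformly bounded for small $r$.

In every case, therefore, $\omega^{(k-1)}(s_k^Ty_{k-1})^2=O(r^2)$. Substitute this in (8). The reference value of the remaining term tends to $T_{k-1}T_k/2=\frac13$ as $\nu\to0$, so

$$\omega_{k+1}=\tfrac13+O(r+\nu). \tag{16}$$

For Algorithm LM we need a sharper formula. By (6), the matrix to which pair $k$ is applied differs from $H_k$ only in the coefficient of $y_{k-1}^\perp(y_{k-1}^\perp)^T$. Also $(s^\perp)^THs^\perp=(\det H)\,s^TH^{-1}s$. Hence, in frame $k$,

$$\det H_{k+1}=\omega_k\,\frac{-\alpha_kg_k^Ts_k}{E_k}+O(r^2). \tag{17}$$

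We now linearize at $\nu=0$, $\alpha_k=1$, $Z_k=0$. A subscript $+$ denotes the index $k+1$, and the index $k$ is omitted. Write $g_k=(-2+\xi,\,1+\zeta)$ in frame $k$. In that same frame,

$$g_{k+1}=(-1+\tfrac12\xi_+,\,-1-\zeta_+),\qquad p_{k+1}=T_+(1+l_+)\big(1,\tfrac12(1-b_+)\big).$$

At zero deviation, (6) with $\omega=\frac13$ gives $d_{k+1}=T_+(1,\frac12)$. This is the reference step, so $\theta_{k+1}=1$ in Algorithm TN. The relation $x_{k+1}=x_k+p_k$ and the first identity in (7) give, for both algorithms,

$$\tau_+=\tau+Tl,\qquad w_+=-2\big(w+T(b-l)\big), \tag{18}$$

$$T_+\big(b_++\tfrac12\xi_+-\tfrac12\zeta_+-\xi-\tfrac12\zeta\big)+T\big(\tfrac12\xi_++\zeta_+-b\big)=0. \tag{19}$$

For Algorithm LM, (17) and the second identity in (7) also give

$$\Omega_+=\Omega-\tfrac13\big(\tfrac12\xi_++\zeta_+-b\big), \tag{20}$$

$$l+l_+-\tfrac13(2b+b_+)=\Omega_++\tfrac13\big(\zeta-\xi+2\zeta_+-\tfrac12\xi_+\big). \tag{21}$$

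These equations involve neither $m$ nor the initial matrices.

**3.3. The gains for Algorithm TN.** By (13), to first order, $\xi=(\tau-w)/T$ and $\zeta=-\tau/T$. With $e=(1,-1+b)$, formula (4) says that $T(1+l)=-g^Te/e^TGe$. Its linearization is $l=b/3$ plus a linear form in $(\tau,w)$.

The cubic terms in (13) add $(6\lambda'-4\lambda'')\tau+2\lambda''w$ to $e^TGe$, so that linear form can be chosen at will. Put $B=Tb$. We arrange that $Tl=B/3+\lambda_k\tau$, with $\lambda_k=0$ for even $k$.

Then (18) and (19) act on $(\tau,w,B)$ by $A_0$ for even $k$, and by $A_1+\lambda_k(1,2,1)^T(1,0,0)$ for odd $k$, where

$$A_0=\begin{pmatrix}1&0&\frac13\\0&-2&-\frac43\\ \frac1{12}&-\frac{19}6&-\frac34\end{pmatrix},\qquad A_1=\begin{pmatrix}1&0&\frac13\\0&-2&-\frac43\\ \frac1{12}&-\frac{19}6&-\frac13\end{pmatrix}.$$

An odd step followed by an even step is a system with constant data. Its polynomials are

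$$36D=36X^3-495X^2+823X-336,\qquad N=\tfrac49(3X^2-29X+30).$$

The quadratic has discriminant $481$, so it is irreducible over the rationals. By Gauss's lemma it does not divide $36D$, because $30\nmid336$. Thus (10) holds, and we take the gains supplied by Lemma 2.

**3.4. The gains for Algorithm LM.** By (14), $\xi=\zeta=0$ at odd indices. At even indices,

$$\begin{pmatrix}\xi\\ \zeta\end{pmatrix}=J\begin{pmatrix}\tau\\ w\end{pmatrix},\qquad J=\begin{pmatrix}\lambda_k&\gamma\\ \gamma&0\end{pmatrix}.$$

As the state we take $(b,l,\Omega)$ at an odd index together with $(\tau,w)$ at the next even index. By (18), this is an invertible change of variables. Equations (19)–(21) give, at the even index,

$$b_e=\tfrac23b-\tfrac56\xi-\tfrac16\zeta,\qquad l_e=-l+\Omega+\tfrac{11}9b-\tfrac{11}{18}\xi+\tfrac5{18}\zeta.$$

A second application, together with (18), gives the state two iterations later:

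$$\begin{aligned}
b'&=b-\tfrac14\xi+\tfrac14\zeta,\\
\Omega'&=\Omega+\tfrac59b-\tfrac49\xi-\tfrac7{18}\zeta,\\
l'&=l+\tfrac19b-\tfrac{29}{36}\xi-\tfrac{13}{36}\zeta,\\
\tau'&=\tau+\Omega-\tfrac13l+\tfrac{35}{27}b-\tfrac{31}{27}\xi+\tfrac1{27}\zeta,\\
w'&=4w-4\Omega+\tfrac{16}3l-\tfrac{92}{27}b-\tfrac{44}{27}\xi-\tfrac{70}{27}\zeta.
\end{aligned}$$

Put $Y=X-1$. For $J=0$ the characteristic polynomial is $Y^4(Y-3)$. Replacing each primed variable by $X$ times the unprimed one gives $(\tau,w)^T=W(\xi,\zeta)^T$, where

$$\begin{aligned}
54Y^3\,\tau&=-(62Y^2+27Y+7)\,\xi+(2Y^2+3Y+7)\,\zeta,\\
27Y^2(Y-3)\,w&=-(44Y^2+45Y-11)\,\xi-(70Y^2+33Y+11)\,\zeta.
\end{aligned}$$

With feedback, the characteristic polynomial is $Y^4(Y-3)\det(I-JW)=D-\lambda_kN$. Here

$$N=-\tfrac1{54}Y(Y-3)(62Y^2+27Y+7).$$

It has degree four and is nonzero at $X=0$. The polynomial $D$ is quadratic in $\gamma$, and the coefficient of $\gamma^2$ is

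$$-Y^4(Y-3)\det W=-\tfrac1{27}(82Y^3+77Y^2+46Y+15).$$

This cubic is nonzero at $Y=0$ and $Y=3$. It is not divisible by the irreducible polynomial $62Y^2+27Y+7$, because $62\nmid82$. So for large $\gamma$, $D$ is nonzero at all four roots of $N$. We fix such a $\gamma$. Then (10) holds, and Lemma 2 supplies the gains.

**3.5. Completion of the proofs.** In both cases the one-step matrices $\mathcal A_k$ of the linearization now satisfy the hypothesis of Lemma 3. Write $Z_{k+1}=\mathcal A_kZ_k+e_k$ for $k\ge1$, under the assumptions of § 3.2.

By (6), $Z_{k+1}$ is a smooth function of $Z_k$, $\alpha_k$, $\omega_{k+1}$ and the parameters $\kappa$, $a_{k+1}/a_k$, $\nu_k$, $\nu_{k+1}$. These parameters are within $O(\nu)$ of their limits. For Algorithm LM, (17) therefore gives

$$\|e_k\|\le C(r^2+\nu+\varepsilon).$$

For Algorithm TN, (11) and (15) show that $Z_k=0$ and $\alpha_k=1$ imply $Z_{k+1}=0$ exactly, whatever the values of $\nu$ and $\omega_{k+1}$. With (16) this gives

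$$\|e_k\|\le C(r+\nu)r_k+C\varepsilon.$$

Next consider the first iteration. At $x_0=\bar x_0$ with $\alpha_0=1$, both algorithms have $p_0=\bar s_0$, and Algorithm TN has $\theta_0=1$. In the Euclidean norm, $\|s_0\|^2=3+O(\nu)$ and $\|y_0\|^2=\frac92+O(\nu)$. The change to $(t,u)$ divides determinants by $1+\kappa$. So by (6), the standard scaling gives $\omega_1=\frac13+O(\nu)$.

Hence $Z_1=O(\nu)$ for Algorithm LM and $Z_1=0$ for Algorithm TN. In Theorem 1(a) we have $\frac14-O(\nu)\le\omega_1\le C$. In both cases of Theorem 1 it follows that $\theta_1=3\omega_1+O(\nu)>\frac12$, and that $Z_1$ is continuous in $x_0$ uniformly in $M_1$.

Choose $r$ small, then $\nu$, and then $\varepsilon$ and a neighborhood $U$ of $\bar x_0$. We can do this so that $\|Z_0\|\le r_0$, $\|Z_1\|\le\varepsilon_0r_1$, and the bounds above give $\|e_k\|\le\varepsilon_0r_k$. Lemma 3 and induction yield $\|Z_k\|\le r_k$ for all $k$. Since $\bar x_k\to0$ and $S_k\to0$, we have $x_k\to0$.

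It remains to verify regularity. In frame $k$, the decrease in $F$ is $3+O(r)$, while

$$-g_k^Ts_k=(2+\kappa)T_k+O(r),\qquad g_{k+1}^Ts_k=O(r).$$

Thus (5) holds for small $r$. In Algorithm TN, (16) gives $\theta_k=1+O(r+\nu)$ for $k\ge2$. By (15) the residual is $O(r_k)$ in frame $k$. Returning to the Euclidean norm,

$$\|G_kp_k+g_k\|\le Cr_k\kappa^k,\qquad \|g_k\|\ge\tfrac12\kappa^k.$$

So the relative residual is $O(r2^{-k})$ in case (a) and $O(r)$ in case (b). In both cases it is below $\eta_k$ when $r$ is small. This proves Theorems 1 and 2. □

## 4. Convergence to a nondegenerate saddle point

Write $x=(z,t)\in R^{n-1}\times R$. We consider functions that have the form

$$F(z,t)=\tfrac12\|z\|^2+\phi(t),\qquad \phi'(0)=0,\quad \phi''(0)=-1,\quad \phi''<0, \tag{22}$$

on the unit ball. Without a preconditioner, the hyperplane $t=0$ repels.

LEMMA 4. *Suppose that (22) holds near a point with $t\neq0$. Every direction produced there by the unpreconditioned modified Lanczos process has a last component with the sign of $t$. Consequently an unpreconditioned run, with any truncation rule and any positive step lengths, can converge to the origin only if $t_k=0$ for all large $k$.*

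*Proof.* The Hessian has two distinct eigenvalues, so there are at most two Lanczos steps. After one step, $p$ is a positive multiple of $-g$, and $-\phi'(t)$ has the sign of $t$.

After two steps, let $\theta=g^TGg/g^Tg$, and let $a>0$ be the second diagonal entry of the modified tridiagonal matrix. Solving the $2\times2$ system shows that $p$ is a positive multiple of $-ag+(G-\theta I)g$. The last component of this vector is $-(a+\theta-\phi'')\phi'$, and $\theta\ge\phi''$. □

THEOREM 3. *Let $n\ge2$, $m\ge1$ and $\ell\ge2$ be integers. There are a function $F\in C^\ell(R^n)$ with compact level sets, of the form (22) on the unit ball, a nonempty open set $U$ and an $\varepsilon>0$ for which the following holds. Let Algorithm TN use memory $m$, initial matrices $M_k=I$, forcing terms $\eta_k\ge\eta$ and any trial steps in $[1-\varepsilon,1+\varepsilon]$. Then every run started in $U$ is regular and converges to the origin, with $t_k>0$ for all $k$.*

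The reference sequence will take $m$ steps along a line and then turn. At each turn the memory contains only parallel steps, and this makes the new direction almost conjugate to the old one.

**4.1. The function.** Our function depends only on $\|z\|$ and $t$. A run therefore stays in the plane containing its starting point and the $t$-axis. In that plane we use the coordinates $t$ and $u=\|z\|-t$. With $\phi=-\frac12t^2+f$, we have

$$F=tu+\tfrac12u^2+f(t).$$

Fix $0<\rho<\frac14\min\{\mu_2,\eta\}$ and $0<\sigma<\rho^{m\ell}$, and set

$$c=\frac{\sigma(1-\rho)}{1-\rho\sigma},\qquad h=\frac{1-c}{1-\rho},\qquad \bar\omega=\frac{1-\rho\sigma}\sigma,\qquad K=\frac{(1-\rho)\bar\omega}\rho.$$

For small $\nu>0$ and $k\ge0$, let $\nu_k=\nu\sigma^{\lfloor k/m\rfloor}$. Define

$$\bar s_k=-(1-\rho)\rho^k(1,\nu_k),\qquad \bar x_k=(\rho^k,\bar u_k)=-\sum_{j\ge k}\bar s_j,\qquad \bar g_k=(\rho^k+\bar u_k)(-c\nu_k,1).$$

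Frame $k$ is given by $S_k=\rho^k\operatorname{diag}(1,\nu_k)$ and $\Theta_k=\rho^{2k}\nu_k$. Since $\Theta_k=\det S_k$, the determinant of $H$ in the plane is the same in every frame and in Euclidean coordinates.

Prescribe $f,f',f'',f'''$ at $t=\rho^k$ by

$$F(\bar x_k)=2\sum_{j\ge k}\Theta_j,\quad g(\bar x_k)=\bar g_k,\quad \bar s_k^TG(\bar x_k)\bar s_k=-\bar g_k^T\bar s_k,\quad f'''(\rho^k)=\lambda_k'\Theta_k\rho^{-3k}.$$

The $\lambda_k'$ will be periodic and independent of $\nu$. Then $f^{(i)}(\rho^k)=O(\Theta_k\rho^{-ik})$ for $i\le3$.

Let $f$ be the sum of the corresponding cubic polynomials, each multiplied by $\chi(\rho^{-k}t-1)$. The supports are disjoint, and the $i$th derivative of the $k$th term is $O(\nu\rho^{(\ell+2-i)k})$. Hence $f\in C^\ell$, its derivatives through order $\ell$ vanish at $0$, and $f''=O(\nu)$. Thus (22) holds.

To start the run, we number its first point $-1$. Using Euclidean products in the plane, define $\bar g_{-1}$ and $\bar x_{-1}$ by

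$$\bar g_{-1}^T\bar g_0=0,\qquad \bar g_{-1}^T\bar s_0=\bar g_0^T\bar s_0,\qquad \bar x_{-1}=\bar x_0+\bar g_{-1}.$$

As a displacement in $(t,u)$, $\bar g_{-1}$ is a positive multiple, of order $\nu$, of $(1,c\nu)$. So $\bar x_{-1}$ lies in $t>1$.

Change $F$ on a small disc about $\bar x_{-1}$, inside $t>1$, and extend the change by rotation in $z$. At the center of the disc, make the gradient $\bar g_{-1}$, the Hessian in the plane $I$, and the value $F(\bar x_0)+1$. Also join $F$ to $\|x\|^2$ outside a large ball.

With unit steps, the run from $\bar x_{-1}$ goes to $\bar x_0$ with zero residual. By (6), $d_0$ is parallel to $\bar s_0$, and $\theta_0=\|\bar g_0\|^2/|\bar g_0^T\bar s_0|$ is large. For $1\le k<m$, the gradients $\bar g_{k-1}$ and $\bar g_k$ are parallel, so (6) makes $d_k$ parallel to $\bar s_k$. The prescribed curvatures then give $x_k=\bar x_k$ for all $k\le m$.

**4.2. The linearization.** In frame $k$, write $x_k=(\tau,\tau+w)$ and let $p_k$ have slope $1+\beta$. The deviation is

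$$Z_k=(q,w,B),\qquad q=\rho h\tau,\quad B=(1-\rho)\beta.$$

Suppose that the deviations at $0,\dots,k-1$ are at most $r$, where $k\ge m$ and $\varepsilon\le r$. Constants may now depend on $m,\rho,\sigma$ and the gains.

By (6), the oldest pair used in $H_k$ produces the determinant $\|s_{k-m}\|^2/E_{k-m}$, which is of exact order $1/\nu_k$. By (8), all later determinants are $O(1/\nu_k)$. There are two cases.

*Turning index* ($m$ divides $k$). All stored reference steps are parallel, so each $s_{j+1}^Ty_j$ in (8) is bounded away from zero in frame $j$. Hence $\omega_k$ has exact order $1/\nu_k$. By (6), the slope of $d_k$ in frame $k$ is within $O(\nu_k)$ of that of $y_{k-1}^\perp$, and $\theta_k$ has exact order $1/\nu_k$. Then (7) gives $s_k^Ty_{k-1}=O(\nu_k)$.

*Other index.* Let $i$ be the last turning index. Pairs $i-1$ and $i$ are both in memory. When pair $i$ is applied, the second term in the numerator of (8) is $O(\nu_k^{-1}\nu_k^2)$. The first term contributes $(1/\sigma-1)/(1-c)=\bar\omega$, up to $O(r+\nu)$. The later steps are almost parallel and change the determinant by $O(r+\nu)$. Thus $\omega_k=\bar\omega+O(r+\nu)$, and (6) gives $\theta_k=1/(1-\rho)+O(r+\nu)$.

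We linearize in the limit $\nu=0$. In frame $k$, the gradient at $\bar x_k$ is $(-c,1)$ and the Hessian is $\left(\begin{smallmatrix}h-2&1\\1&0\end{smallmatrix}\right)$. To first order, therefore,

$$g_k=(1+\tau)(-c-\dot c,\,1),\qquad \dot c=-w-q.$$

Along $(1,1+\beta)$, the first derivative of $F$ is $1-c+w+h\tau+\beta$ and the second is $h+2\beta+\lambda_k'\tau$. So (4) gives

$$q_+=\lambda_kq-w+\frac{1-2\rho}{1-\rho}B,\qquad \lambda_k=\frac{(1-\rho)\lambda_k'}{\rho h}. \tag{23}$$

At the next reference point, the current search line is displaced vertically by $w-B$.

If $k+1$ is not a turning index, then $g_k\times g_{k+1}=\rho(\dot c_+-\dot c)$. The first components of the reference $s_k$ and $d_{k+1}$ are $-(1-\rho)$ and $-\rho$. The second identity in (7) then gives

$$w_+=\frac{w-B}\rho,\qquad B_+=B+\bar\omega\,(w+q-w_+-q_+). \tag{24}$$

If $k+1$ is a turning index, the new direction is orthogonal to $y_k$. That is,

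$$\sigma(1+\beta_+)=\frac{(c+\dot c)(1+\tau)-\rho\sigma(c+\dot c_+)(1+\tau_+)}{(1+\tau)-\rho(1+\tau_+)}.$$

The choice of $c$ makes this hold at zero deviation. Using $c-\sigma=-\rho\sigma(1-c)$ and changing frames, we obtain

$$w_+=\frac{w-B}{\rho\sigma}+Kq_+,\qquad B_+=\rho w_++q_+-\frac w\sigma-\Big(\frac1\sigma+1-\rho\Big)q. \tag{25}$$

Thus $Z_{k+1}=\mathcal A_kZ_k+O(r^2+\nu+\varepsilon)$ for $k\ge m$, where $\mathcal A_k$ is defined by (23)–(25).

**4.3. Completion of the proof.** We verify Lemma 2 with output $q$, the input being the term $\lambda_kq$ in (23). Choosing the inputs amounts to prescribing the successive values of $q$. Condition (i) is clear.

For (ii), set $q=q_+=0$ in (24) or (25). The resulting map of $(w,B)$ is nonsingular, with determinant $(1+\bar\omega)/\rho$ or $-1/(\rho\sigma^2)$. This determinant is the coefficient of $\lambda_k$ in $\det\mathcal A_k$.

For (iv), suppose that $q\equiv0$. Then (23) gives $(1-\rho)w=(1-2\rho)B$ at every index. At a turn, (25) now gives $B_+=-B/\sigma$ and $(1-\rho)w_+=B_+$. These relations force $B=w=0$. By the nonsingularity just shown, the solution is zero at all indices.

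For (iii), observe that the value $q=1$ has the same effect in (24) or (25) as adding a positive number $a$ to both $w$ and $B$. Here $a=\bar\omega/(1+\bar\omega)$ in (24), and $a=1+\sigma(1-\rho)$ in (25). Start from zero, and prescribe $q=1$ at one index and $q=0$ at all others. The later effect of this impulse equals that of the state $q=0$ with

$$(w,B)=(K+a,\ \rho K+1+a)\ \text{ at a turning index},\qquad (w,B)=(a,\ a-\bar\omega)\ \text{ otherwise}.$$

In both cases $w>0$ and $w>B$, because $(1-\rho)K>1$.

Let $k$ be a turning index. By (25), an impulse at $k-1$ produces a state at $k$ with $w>0$ and $B<\rho w$. An impulse at $k$ is equivalent to a state with $w>0$ and $B>\rho w$. These two states are independent. Their successors at $k+1$ therefore span the plane $q=0$, and an impulse at $k+1$ supplies the third direction. This proves (iii).

Take the gains from Lemma 2. Choose $r$ small, then $\nu$, and then $\varepsilon$ and a neighborhood of $\bar x_{-1}$ in the plane. Let $U\subset R^n$ be the set obtained by rotating this neighborhood.

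The reference start has $Z_k=0$ for $0\le k<m$ and $Z_m=O(\nu)$. By continuity, we may assume that $\|Z_k\|\le r$ for $0\le k<m$ and $\|Z_m\|\le\varepsilon_0r$. Lemma 3 then gives $\|Z_k\|\le r$ for all $k$. Hence $t_k=\rho^k(1+O(r))>0$ and $x_k\to0$.

The step from $x_{-1}$ passes all tests by continuity. For $k\ge0$, the following hold up to $O(r+\nu)$:

- The relative residual is $\rho<\eta$.
- The ratio $|g_{k+1}^Ts_k|/|g_k^Ts_k|$ is at most $\rho/(1-c)<\mu_2$.
- In frame $k$ the decrease in $F$ is $2$, while $-g_k^Ts_k=(1-\rho)(1-c)$.
- The pivot $\theta_k$ is at least $1/(1-\rho)$.

So the run is regular. This proves Theorem 3. □

## 5. Conclusions

A random starting point does not guarantee that limited-memory BFGS, or a truncated-Newton method preconditioned by it, will avoid strict saddle points. Nor does a sufficiently small randomization of the step lengths. In the examples every trial step is accepted, every update is well defined and every computed curvature is positive, so the usual safeguards give no warning. A final test for negative curvature, such as the one Nash proposed, is therefore not redundant. Theorem 3 and Lemma 4 show that the preconditioner can create an attraction which the unpreconditioned method does not have.

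The results have two limitations. The saddle points in Theorems 1 and 2 are degenerate, and the nondegenerate example requires the identity as initial matrix and forcing terms bounded away from zero. Also, all three functions have structure at infinitely many scales. We have not shown that the same behavior occurs for an analytic function, or for an open set of functions.

## REFERENCES

[1] D. AEYELS AND J. L. WILLEMS, *Pole assignment for linear time-invariant systems by periodic memoryless output feedback*, Automatica, 28 (1992), pp. 1159–1168.

[2] Y.-H. DAI, *Convergence properties of the BFGS algorithm*, SIAM J. Optim., 13 (2002), pp. 693–701.

[3] R. S. DEMBO AND T. STEIHAUG, *Truncated-Newton algorithms for large-scale unconstrained optimization*, Math. Prog., 26 (1983), pp. 190–212.

[4] S. S. DU, C. JIN, J. D. LEE, M. I. JORDAN, B. PÓCZOS AND A. SINGH, *Gradient descent can take exponential time to escape saddle points*, arXiv:1705.10412, 2017.

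[5] M. E. EVANS AND D. N. P. MURTHY, *Controllability of a class of discrete time bilinear systems*, IEEE Trans. Automat. Control, 22 (1977), pp. 78–83.

[6] J. D. LEE, I. PANAGEAS, G. PILIOURAS, M. SIMCHOWITZ, M. I. JORDAN AND B. RECHT, *First-order methods almost always avoid strict saddle points*, Math. Prog., 176 (2019), pp. 311–337.

[7] J. D. LEE, M. SIMCHOWITZ, M. I. JORDAN AND B. RECHT, *Gradient descent converges to minimizers*, arXiv:1602.04915, 2016.

[8] D. C. LIU AND J. NOCEDAL, *On the limited memory BFGS method for large scale optimization*, Math. Prog., 45 (1989), pp. 503–528.

[9] W. F. MASCARENHAS, *The BFGS method with exact line searches fails for non-convex objective functions*, Math. Prog., 99 (2004), pp. 49–61.

[10] A.-A. MUŞAT AND N. BOUMAL, *Gradient descent avoids strict saddles with a simple line-search method too*, arXiv:2507.13804, 2025.

[11] S. G. NASH, *Newton-type minimization via the Lanczos method*, SIAM J. Numer. Anal., 21 (1984), pp. 770–788.

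[12] J. NOCEDAL, *Updating quasi-Newton matrices with limited storage*, Math. Comp., 35 (1980), pp. 773–782.

[13] M. J. D. POWELL, *Nonconvex minimization calculations and the conjugate gradient method*, in Numerical Analysis, Lecture Notes in Mathematics 1066, Springer-Verlag, Berlin, 1984, pp. 122–141.

[14] C. W. ROYER, M. O'NEILL AND S. J. WRIGHT, *A Newton-CG algorithm with complexity guarantees for smooth unconstrained optimization*, Math. Prog., 180 (2020), pp. 451–488.

[15] H. ZENG, Y. LIU, W. OUYANG AND A. MILZAREK, *A MINRES-based linesearch algorithm for nonconvex optimization with non-positive curvature detection*, arXiv:2601.01575, 2026.
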